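\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\err}{\mathit{err}}

\title{A short proof of consistency for semi-supervised learning\\ in unbalanced and heterogeneous networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted inverse Laplacian (WIL) algorithm of Li, Ying, Yu and Jing predicts the missing labels of a partially labeled network. Their main theorem concerns a degree-corrected block model with two communities and degree parameter $d=\Omega(\log n)$. It states that WIL misclassifies a fixed fraction of the unlabeled nodes with probability $O(1/d)$. We give a short, self-contained proof. It uses the fact that a random walk matrix does not increase the $\ell_1$ norm, the variance of a sum of independent variables, and a $2\times2$ linear system. It needs no counting of walks, no concentration of degrees and no random matrix estimate. It also removes the assumption on $d$, gives an explicit constant, and improves the dependence on the labeled ratio from $\delta^{-2}$ to $\delta^{-1}$.
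\end{abstract}

\noindent\textit{MSC:} Primary 62H30; secondary 05C80.\\
\textit{Keywords:} semi-supervised learning, degree-corrected block model, personalized PageRank.

\section{Introduction}

In semi-supervised learning on a network, one observes all the edges and the communities of some nodes, and must infer the communities of the others. Li, Ying, Yu and Jing \cite{LYYJ} proposed the WIL algorithm for this task and analyzed it in a partially labeled version of the degree-corrected block model of \cite{KN}, called the pDCBM. Their main result \cite[Theorem 4]{LYYJ} is
\begin{equation}\label{eq:source}
\PP(\err\ge\epsilon)\le\frac{c}{\epsilon^2(1-\beta)^2s^2\delta^2d}.
\end{equation}
Here $\err$ is the fraction of unlabeled nodes that are misclassified, $\beta$ is the out-in ratio, $s$ is the ratio of the community sizes, and $\delta$ is the labeled ratio.

\subsection*{Unbalanced networks}
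The larger community contains more labeled nodes, and their influence can overwhelm the smaller one. For this reason \eqref{eq:source} requires $s$ to exceed a threshold $g(\beta)$. This part of the problem is deterministic, and it reduces to two linear equations.

\subsection*{Heterogeneous networks}
The probabilistic difficulty is that WIL divides by the observed degrees, which vary from node to node and depend on the edges. The proof in \cite{LYYJ} expands the score as a sum over walks. It replaces all observed degrees by their means, counts the walks that repeat an edge, and estimates covariances of products of reciprocal degrees. We show that none of these steps is needed.

\subsection{Our contributions}

\subsubsection*{A short proof}
We write the error of the score so that the reciprocal degrees occur only inside a matrix whose $\ell_1$ operator norm is at most one for every network. What remains is linear in the edges, so its second moment is immediate.

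\subsubsection*{Statistical guarantee}
The argument gives \eqref{eq:source} in the whole range $s>g(\beta)$, for every $d>0$, and with $\delta$ in place of $\delta^2$. The extension to sparse networks was left open in the conclusion of \cite{LYYJ}.

\subsection{Organization of the paper}
Section \ref{sec:method} recalls the algorithm and explains the idea. Section \ref{sec:main} states the model and the theorem. Section \ref{sec:related} discusses earlier work, and Section \ref{sec:conclusion} concludes. The whole proof is in Appendix \ref{app:proof}. Appendix \ref{app:node} contains a supplementary bound for a single node, which that proof does not use.

\section{Methodology}\label{sec:method}

Let $A$ be the adjacency matrix of an undirected network on $\{1,\dots,n\}$. Its degrees are $\hat d_i=\sum_jA_{ij}$, and $\hat D=\operatorname{diag}(\hat d_i)$. The entry of $\hat D^{-1}$ at an isolated node is taken to be $0$. Node $i$ has a label $c(i)\in\{1,2\}$. We put $\sigma_i=1$ if $c(i)=1$ and $\sigma_i=-1$ otherwise. The labels are observed on a set $L$ and hidden on its complement $U$. Let $Y_i=\sigma_i$ on $L$ and $Y_i=0$ on $U$.

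\subsection{WIL algorithm}
For $\alpha\in(0,1)$ and $\rho\in[0,1]$, the difference between the two WIL label scores is the vector $(\rho W+(1-\rho)W^T)Y$, where $W=(I-\alpha\hat D^{-1}A)^{-1}$. The theorem of \cite{LYYJ} asserts \eqref{eq:source} for suitable $\alpha>0$ and $\rho\ge0$. As in that paper, we choose $\rho=0$, so the score is
\[
F=(I-\alpha Q)^{-1}Y,\qquad Q=A\hat D^{-1}.
\]
For $i\in U$ the prediction $\hat c(i)$ is $1$ if $F_i>0$ and $2$ if $F_i<0$. Ties are broken arbitrarily. Deleting the diagonal of $W$, as suggested in \cite{LYYJ}, does not change the scores on $U$.

Each column of $Q$ is either a probability vector or zero. Hence, for every network and every vector $v$,
\begin{equation}\label{eq:contract}
Q\hat D=A,\qquad \|Qv\|_1\le\|v\|_1,\qquad \|(I-\alpha Q)v\|_1\ge(1-\alpha)\|v\|_1 .
\end{equation}

\subsection{Idea of the proof}
Let $\bar F$ be the score computed from the edge probabilities instead of the edges. We substitute $\bar F$ into the random equation $(I-\alpha Q)F=Y$ and look at the residual. Since $\bar F$ is deterministic, the residual is controlled by sums of independent variables. By \eqref{eq:contract}, a small residual makes $\|F-\bar F\|_1$ small. On the other hand, $\bar F$ has the correct sign on $U$ with a margin, so each misclassified node contributes a fixed amount to $\|F-\bar F\|_1$.

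\section{Main Results}\label{sec:main}

\subsection{Generative model}
We work in the setting analyzed in \cite{LYYJ}. There are two communities, and the observed labels are correct. The labels, the set $L$ and the popularities $\theta_1,\dots,\theta_n$ are treated as given. For $0<q<p\le1$ and all $i,j$, let
\[
P_{ij}=\begin{cases}\theta_i\theta_j\,p&\text{if }c(i)=c(j),\\ \theta_i\theta_j\,q&\text{otherwise.}\end{cases}
\]
The entries $A_{ij}$ with $i<j$ are independent Bernoulli variables with means $P_{ij}$, and $A_{ii}=0$.

Community $u$ has $n_u$ nodes, of which $l_u$ are labeled. Its total popularity is $N_u=\sum_{c(i)=u}\theta_i$. Put
\[
d=np,\qquad \beta=\frac qp,\qquad s=\min\Big\{\frac{n_1}{n_2},\frac{n_2}{n_1}\Big\},\qquad \delta=\frac{|L|}{n}\in(0,1),\qquad
\err=\frac1{(1-\delta)n}\sum_{i\in U}1_{\hat c(i)\ne c(i)}.
\]
We assume that, for a constant $\epsilon_1>0$ and some $\delta_1=o(1)$,
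\begin{equation}\label{eq:hyp}
\epsilon_1\le\theta_i\le1,\qquad \frac{N_u}{n_u}\in[1-\delta_1,1],\qquad \Big|\frac{l_u}{\delta n_u}-1\Big|\le\delta_1\qquad(1\le i\le n,\ u=1,2).
\end{equation}

\begin{remark}Regarding the assumptions:
\begin{itemize}
\item The last condition says that $\delta$ is the labeled ratio in each community. It is implicit in \cite{LYYJ}, where Corollary 12 is obtained by substituting $l_u=\delta n_u$. Some such condition is needed: by \eqref{eq:cramer} below, $\bar F$ has the wrong sign on the unlabeled nodes of community $1$ when $l_1/l_2$ is too small.
\item Two further assumptions of \cite{LYYJ} are not needed here. They are $d=\Omega(\log n)$ and a condition on the average popularity of the labeled nodes.
\end{itemize}
\end{remark}

\subsection{Main results}
Define
\[
g(\beta)=\frac{\beta-1+\sqrt{4\beta^3+\beta^2-2\beta+1}}{2\beta},\qquad
\alpha_*=\frac{\beta s^2+(1-\beta)s-\beta^2}{s(1-\beta^2)}=1-\frac{\beta(1-s)(s+\beta)}{s(1-\beta^2)}\le1 .
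\]
The number $g(\beta)$ is the positive root of $\beta t^2+(1-\beta)t-\beta^2$. Thus $s>g(\beta)$ if and only if $\alpha_*>0$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:hyp} and $s>g(\beta)$. Take $\rho=0$ and fix any $\alpha\in(0,\alpha_*)$. For all large $n$, whatever the value of $d$, and for every $\epsilon>0$,
\[
\PP(\err\ge\epsilon)\le\frac{c}{\epsilon^2(1-\beta)^2s^2\,\delta\,d},
\qquad\text{where}\quad c=\frac{108}{\epsilon_1^3(1-\delta)^2(1-\alpha)^2(\alpha_*-\alpha)^2}.
\]
In particular, \eqref{eq:source} holds.
\end{theorem}

\begin{remark}Regarding Theorem \ref{thm:main}:
\begin{itemize}
\item ``Large $n$'' means only that $\delta_1\le c_0(\alpha_*-\alpha)s(1-\beta)$, where $c_0>0$ is an absolute constant. Subject to this, all parameters may vary with $n$.
\item The constant in \cite{LYYJ} also depends on $\alpha_*-\alpha$. The proof of Lemma 13 there divides by the square of $(\alpha_*-\alpha)s(1-\beta^2)$ and absorbs the first factor into $c$.
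\item The factor $(1-\delta)^{-2}$ is bounded unless $\delta\to1$ with $n$. Appendix \ref{app:node} shows that $c$ can be chosen independently of $\delta$ even then.
\end{itemize}
\end{remark}

\section{Related Works}\label{sec:related}

The bound \eqref{eq:source}, the threshold $g(\beta)$ and the choice $\rho=0$ are due to \cite{LYYJ}. So is the computation of the sign of $\bar F$, which is done there with $n\times n$ determinants. We know of no other proof of their theorem.

For $\rho=0$, WIL is the PageRank classifier studied in \cite{AGMS}, and several papers compare PageRank with its population version. Convergence in total variation for the block model is proved in \cite{AKOR} when the expected degrees are $\omega(\log^3n)$. The papers \cite{AKL} and \cite{LCM} give $\ell_2$ bounds for expected degrees $\omega(\log n)$, in a planted subgraph model and in general edge-independent graphs respectively. Chen, Zhang and Rohe \cite{CZR} give entrywise bounds in the degree-corrected model when the degree exceeds a large multiple of $\log n$. They also reduce the population vector to one unknown per block, as we do in Lemma \ref{lem:margin}; see also \cite{KUK}.

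The closest consistency results are those of Avrachenkov and Dreveton. They prove almost exact recovery with diverging degree for label spreading \cite{AD19} and for a relaxation of the maximum a posteriori estimator \cite{AD24}. Our outline is the same as in \cite{AD24}: compare the score with its population version, find a margin, and count the nodes that deviate by more than the margin. The difference is in the comparison. In \cite{AKOR,AKL,AD24} it rests on concentration of a random matrix in spectral norm, and in \cite{AKOR,AKL} also on uniform concentration of the degrees. Lemma \ref{lem:noise} replaces both by a variance calculation.

The $\ell_1$ stability of PageRank expressed by \eqref{eq:contract} is classical; see \cite{NZJ,LM}. Our contribution is to combine it with the splitting \eqref{eq:identity}. Appendix \ref{app:node} borrows two familiar devices: measuring residuals relative to the degree \cite{ACL}, and truncating PageRank to a neighborhood \cite[Section 4]{AKL}.

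\section{Conclusion and discussion}\label{sec:conclusion}

The consistency of WIL follows from $\ell_1$ contraction and one second moment. The block structure enters only through the population score, since the proof of Lemma \ref{lem:noise} applies to any network with independent edges. For more communities or a general block matrix, what remains is to check a deterministic margin. We have not tried to optimize the constants.

\appendix
\section{Technical Proof}\label{app:proof}

Let $d_i=\sum_jP_{ij}$ and $D=\operatorname{diag}(d_i)$. The columns of $PD^{-1}$ are probability vectors, so we may define
\[
\bar F=(I-\alpha PD^{-1})^{-1}Y,\qquad x=D^{-1}\bar F .
\]
These vectors are deterministic, and $Y=Dx-\alpha Px$. We first bound the fluctuation of the score.

\begin{lemma}\label{lem:noise}
For every $\alpha\in(0,1)$,
\[
\E\|F-\bar F\|_1^2\le\frac{4\alpha^2n}{(1-\alpha)^4}\sum_{j\in L}\frac1{d_j}.
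\]
\end{lemma}

\begin{proof}
Since $(I-\alpha Q)F=Dx-\alpha Px$ and $Q\hat D=A$,
\begin{equation}\label{eq:identity}
(I-\alpha Q)(F-\bar F)=\alpha(QD-P)x=\alpha(A-P)x-\alpha Q(\hat D-D)x .
\end{equation}
By \eqref{eq:contract},
\begin{equation}\label{eq:l1}
\|F-\bar F\|_1\le\frac{\alpha}{1-\alpha}\Big(\|(A-P)x\|_1+\|(\hat D-D)x\|_1\Big).
\end{equation}
With $\xi_{ij}=A_{ij}-P_{ij}$, the two vectors on the right have entries $\sum_j\xi_{ij}x_j$ and $\sum_j\xi_{ij}x_i$. For fixed $i$ the variables $\xi_{ij}$ are independent, and all except the constant $\xi_{ii}$ have mean zero. Hence $\E\xi_{ij}\xi_{ik}=0$ for $j\ne k$. Also $\E\xi_{ij}^2\le P_{ij}$ for all $j$. Each of the two vectors therefore has expected squared Euclidean norm at most $\sum_{i,j}P_{ij}x_j^2=x^TDx$. Applying the Cauchy--Schwarz inequality to the $2n$ entries in \eqref{eq:l1} gives
\[
\E\|F-\bar F\|_1^2\le\frac{4\alpha^2n}{(1-\alpha)^2}\,x^TDx .
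\]
Finally, $x^TPx\le x^TDx$ because $2x_ix_j\le x_i^2+x_j^2$. So
\[
(1-\alpha)\,x^TDx\le x^TY\le(x^TDx)^{1/2}\Big(\sum_{j\in L}\frac1{d_j}\Big)^{1/2},
\]
that is, $x^TDx\le(1-\alpha)^{-2}\sum_{j\in L}1/d_j$.
\end{proof}

Next we find the margin of the population score.

\begin{lemma}\label{lem:margin}
Under the assumptions of Theorem \ref{thm:main}, for large $n$ and every $i\in U$,
\[
\sigma_i\bar F_i\ge\mu:=\frac{\alpha\epsilon_1\delta(\alpha_*-\alpha)s(1-\beta)}{3(1-\alpha)} .
\]
\end{lemma}

\begin{proof}
We may assume $n_1=sn_2$. Throughout, $\{u,u'\}=\{1,2\}$. Put
\[
w_u=N_u+\beta N_{u'},\qquad a_u=\frac{N_u}{w_u},\qquad b_u=\frac{l_u}{w_u}.
\]
Then $d_j=p\theta_jw_{c(j)}$. So $(PD^{-1})_{ij}$ equals $\theta_i/w_{c(j)}$ within a community and $\beta\theta_i/w_{c(j)}$ across communities. The equation $\bar F=Y+\alpha PD^{-1}\bar F$ thus shows that
\[
\bar F_i=Y_i+\alpha\theta_i\sigma_iz_{c(i)}
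\]
for two numbers $z_1,z_2$. The sum of $\sigma_j\bar F_j$ over community $u$ is then $l_u+\alpha N_uz_u$, and the same equation becomes
\[
z_u=(b_u+\alpha a_uz_u)-\beta(b_{u'}+\alpha a_{u'}z_{u'}),\qquad u=1,2 .
\]
Let $\lambda=(1-\beta^2)a_1a_2\in(0,1)$. The definitions give $a_1+a_2=1+\lambda$, so this system has determinant $(1-\alpha)(1-\alpha\lambda)$. Its solution is
\begin{equation}\label{eq:cramer}
(1-\alpha)(1-\alpha\lambda)\,z_u=b_u-\beta b_{u'}-\alpha(1-\beta^2)\,b_ua_{u'} .
\end{equation}
By \eqref{eq:hyp}, both $a_u$ and $b_u/\delta$ equal $t_u+O(\delta_1)$, with an absolute implied constant, where
\[
t_1=\frac{s}{s+\beta}\le t_2=\frac1{1+\beta s}\le1 .
\]
For both values of $u$, the right side of \eqref{eq:cramer} is therefore at least $\delta(\gamma-O(\delta_1))$, where
\[
\gamma=t_1-\beta t_2-\alpha(1-\beta^2)t_1t_2=\frac{(\alpha_*-\alpha)s(1-\beta^2)}{(s+\beta)(1+\beta s)}\ge\frac{(\alpha_*-\alpha)s(1-\beta)}2 .
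\]
For large $n$ this gives $(1-\alpha)z_u\ge\delta(\alpha_*-\alpha)s(1-\beta)/3$. The lemma follows, because $\sigma_i\bar F_i=\alpha\theta_iz_{c(i)}$ on $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A misclassified node $i\in U$ has $\sigma_iF_i\le0$, so $|F_i-\bar F_i|\ge\mu$ by Lemma \ref{lem:margin}. Hence $\|F-\bar F\|_1\ge\mu(1-\delta)n\cdot\err$. Moreover, for large $n$,
\[
\sum_{j\in L}\frac1{d_j}\le\frac{b_1+b_2}{\epsilon_1p}\le\frac{3\delta n}{\epsilon_1d}.
\]
Markov's inequality and Lemma \ref{lem:noise} now give
\[
\PP(\err\ge\epsilon)\le\frac{\E\|F-\bar F\|_1^2}{\epsilon^2\mu^2(1-\delta)^2n^2}
\le\frac{12\alpha^2\delta}{\epsilon^2\mu^2(1-\delta)^2(1-\alpha)^4\epsilon_1d}
=\frac{c}{\epsilon^2(1-\beta)^2s^2\delta d}.\qedhere
\]
\end{proof}

\section{Extension to a single node}\label{app:node}

Reading the same residual locally gives an exponential bound for each node.

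\begin{proposition}\label{prop:node}
In the setting of Theorem \ref{thm:main}, suppose that $\delta\ge\delta_0>0$. There are $C,\kappa>0$, depending only on $\alpha,\beta,s,\epsilon_1,\delta_0$, such that $\PP(\hat c(i)\ne c(i))\le Ce^{-\kappa d}$ for large $n$ and every $i\in U$.
\end{proposition}

It follows that $\PP(\err\ge\epsilon)\le Ce^{-\kappa d}/\epsilon$. Using this for $\delta\ge1/2$ and Theorem \ref{thm:main} for $\delta<1/2$, we obtain \eqref{eq:source} with $c$ independent of $\delta$. It also follows that, for fixed parameters and $d\to\infty$, the bound \eqref{eq:source} eventually holds with any $c>0$.

We use Bernstein's inequality \cite[Chapter 2]{BLM}. If the $X_k$ are independent and centered, $|X_k|\le M$, and $\sum_k\E X_k^2\le S$, then $\PP(|\sum_kX_k|\ge t)\le2\exp\{-t^2/(2S+2Mt/3)\}$ for $t>0$.

\begin{proof}
The constants $C,\kappa$ may change from line to line, and we may assume that $d$ is large. We have $\epsilon_1^2\beta d\le d_j\le d$. Since $x=D^{-1}Y+\alpha D^{-1}Px$ and the rows of $D^{-1}P$ are probability vectors, $\|x\|_\infty\le C/d$. Lemma \ref{lem:margin} gives $\sigma_ix_i\ge\mu/d$, and $\mu\ge\kappa$.

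Put $r_j=\sum_k\xi_{jk}(\alpha x_k-x_j)$. For a non-isolated node $j$, put $v_j=F_j/\hat d_j-x_j$. The equations $F=Y+\alpha QF$ and $Y=Dx-\alpha Px$ give $\hat d_jv_j=r_j+\alpha\sum_{k\sim j}v_k$, where $k\sim j$ means $A_{jk}=1$. Hence
\begin{equation}\label{eq:local}
|v_j|\le|r_j|/\hat d_j+\alpha\max_{k\sim j}|v_k| .
\end{equation}
For such $j$ we have $|r_j|\le2\|x\|_\infty(\hat d_j+d_j)\le C\hat d_j$, so \eqref{eq:local} implies $\max_j|v_j|\le C$.

Call $j$ \emph{good} if $\hat d_j\ge d_j/2$ and $|r_j|\le(1-\alpha)\mu d_j/(4d)$, and \emph{bad} otherwise. Let $m=\lceil2\log d/\log(1/\alpha)\rceil$. If every node at distance less than $m$ from $i$ is good, then $m$ applications of \eqref{eq:local} give
\[
|v_i|\le\frac{\mu}{2d}+C\alpha^m<\frac\mu d .
\]
In that case $\sigma_iF_i=\hat d_i\sigma_i(x_i+v_i)>0$, and $i$ is classified correctly.

Both $\hat d_j-d_j$ and $d\,r_j$ have the form $\sum_kh_k\xi_{jk}$ with deterministic $|h_k|\le C$. If $j$ is bad, one of them exceeds $\kappa d$ in absolute value. Deleting the diagonal term and one other term changes such a sum by at most $2C$. By Bernstein's inequality, $j$ is therefore bad with probability at most $4e^{-\kappa d}$, and the same holds conditionally on the presence of any one edge at $j$.

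A self-avoiding path ending at $j$ contains at most one edge at $j$, and whether $j$ is bad depends only on the edges at $j$. The expected number of self-avoiding paths of length $t$ from $i$ is at most $d^t$. Summing over all such paths with $0\le t<m$,
\[
\PP(\hat c(i)\ne c(i))\le4m\,d^me^{-\kappa d}=e^{-\kappa d+O(\log^2d)}\le Ce^{-\kappa d/2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACL} R. Andersen, F. Chung and K. Lang. Local graph partitioning using PageRank vectors. In \emph{Proceedings of FOCS}, 2006.

\bibitem{AD19} K. Avrachenkov and M. Dreveton. Almost exact recovery in label spreading. In \emph{Algorithms and Models for the Web Graph (WAW)}, 2019.

\bibitem{AD24} K. Avrachenkov and M. Dreveton. Almost exact recovery in noisy semi-supervised learning. \emph{Probability in the Engineering and Informational Sciences}, published online 2024. arXiv:2007.14717.

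\bibitem{AGMS} K. Avrachenkov, P. Gon\c{c}alves, A. Mishenin and M. Sokol. Generalized optimization framework for graph-based semi-supervised learning. In \emph{Proceedings of the SIAM International Conference on Data Mining}, 2012.

\bibitem{AKL} K. Avrachenkov, A. Kadavankandy and N. Litvak. Mean field analysis of personalized PageRank with implications for local graph clustering. \emph{Journal of Statistical Physics} 173 (2018), 895--916. arXiv:1806.07640.

\bibitem{AKOR} K. Avrachenkov, A. Kadavankandy, L. Ostroumova Prokhorenkova and A. Raigorodskii. PageRank in undirected random graphs. arXiv:1703.08057, 2017.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CZR} F. Chen, Y. Zhang and K. Rohe. Targeted sampling from massive block model graphs with personalized PageRank. \emph{Journal of the Royal Statistical Society, Series B} 82 (2020). arXiv:1910.12937.

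\bibitem{KN} B. Karrer and M. E. J. Newman. Stochastic blockmodels and community structure in networks. \emph{Physical Review E} 83 (2011), 016107.

\bibitem{KUK} I. Kloumann, J. Ugander and J. Kleinberg. Block models and personalized PageRank. \emph{Proceedings of the National Academy of Sciences} 114 (2017). arXiv:1607.03483.

\bibitem{LM} A. N. Langville and C. D. Meyer. Deeper inside PageRank. \emph{Internet Mathematics} 1 (2004).

\bibitem{LCM} P. Li, E. Chien and O. Milenkovic. Optimizing generalized PageRank methods for seed-expansion community detection. arXiv:1905.10881, 2019.

\bibitem{LYYJ} T. Li, N. Ying, X. Yu and B. Jing. Semi-supervised learning in unbalanced and heterogeneous networks. arXiv:1901.01696, 2019.

\bibitem{NZJ} A. Y. Ng, A. X. Zheng and M. I. Jordan. Link analysis, eigenvectors and stability. In \emph{Proceedings of IJCAI}, 2001.

\end{thebibliography}

\end{document}
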